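# On beating the oracle in partial linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a partial linear model with Gaussian errors, nonrandom linear regressors of leverage $O(1/n)$ and i.i.d. nuisance covariates. Its $d$-dimensional parameter is to be estimated by one member of a given family of penalized least squares estimators. Golubev and Härdle matched the second order risk of the oracle, that is, of the best fixed member. We ask how much better a data-driven member can be. For series estimators and a Sobolev ellipsoid we find the exact second order minimax constant over all rules for choosing the number of terms. It is smaller than the constant of the oracle for every $d$, and it equals Pinsker's constant if and only if $d\le2$. For $d\ge3$, provided the oracle risk is not too small, no choice within an ordered family beats the oracle by more than a constant factor. For $d\le2$ the factor can be unbounded. The dichotomy comes from the recurrence of Brownian motion.

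## 1 Introduction

In a partial linear model a wide range of smoothing parameters give the same first order risk for the parametric part, so they have to be compared at the second order. We make this comparison in the model
$$Y_i=\theta^TZ_i+m(X_i)+\xi_i,\qquad i=1,\dots,n,\tag{1}$$
where $\theta\in\mathbf R^d$ and $d$ is fixed. The errors are i.i.d. Gaussian with known variance, which we take to be one. The $X_i$ are i.i.d. and independent of the errors. The $Z_i$ are the columns of a nonrandom matrix $Z$ of rank $d$ with
$$\max_iZ_i^T(ZZ^T)^{-1}Z_i\le C_Z/n.\tag{2}$$

Golubev and Härdle (2000) choose the smoothing parameter in (1) by unbiased risk estimation on a part of the sample, and they attain the second order risk of the best fixed estimator in a given family. A second order theory for shift estimation was developed by Dalalyan, Golubev and Tsybakov (2006). Dalalyan (2007) made it adaptive without sample splitting, with the best fixed monotone filter as the benchmark. For estimation of a whole regression function by ordered smoothers, Kneip (1994) and Bellec and Yang (2019) give very precise inequalities with a benchmark of the same kind.

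When the whole function is estimated, this benchmark is also a lower bound: once the effective dimension is large, the loss of each member of an ordered family is close to its risk. Golubev and Härdle regard the oracle as the limit of their family in (1) as well. They also note, as a technical obstacle, that the loss for $\theta$ does not concentrate. We show that this lack of concentration allows one to beat the oracle without leaving the family, and we determine by how much. We know of no earlier lower bound for arbitrary choices of the smoothing parameter in (1), other than the minimax bound valid for all estimators.

Let $\psi_1,\psi_2,\dots$ be known, uniformly bounded functions with $\mathbf E\psi_k(X_1)=0$ and $\mathbf E\psi_k(X_1)\psi_l(X_1)=\delta_{kl}$. We assume that $m=\sum_k\nu_k\psi_k$, where $\nu$ belongs to
$$\mathcal W=\Big\{\nu:\ \sum_k\lambda_k\nu_k^2\le L,\ \ \sum_k\nu_k^2\le L_0\Big\},\qquad\lambda_k\ge0,\quad\lambda_k/k^{2\beta}\to1,\quad\beta\ge1.$$
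With the spline eigenfunctions as $\psi_k$ and with $L$ rescaled, this is the Sobolev class of Golubev and Härdle.

Fix $\gamma\in(1/3,1/2)$ and put $W=\lfloor n^\gamma\rfloor$. Let $\Psi$ be the $W\times n$ matrix with entries $\psi_k(X_i)$. A *filter* is a diagonal matrix $H$ with entries $H_1,\dots,H_W\in[0,1]$, and we set $H_k=0$ for $k>W$. It defines the estimator
$$\widehat\theta_H=\arg\min_\theta\min_{\nu\in\mathbf R^W}\Big\{|Y-Z^T\theta-\Psi^T\nu|^2+n\sum_{k\le W}(H_k^{-1}-1)\nu_k^2\Big\}.\tag{3}$$
Here $|\cdot|$ is the Euclidean norm, $H_k=0$ forces $\nu_k=0$, and the minimizing $\nu$ of least norm is used.

A family $\mathcal H$ of filters is *ordered* if any two members are comparable entry by entry. Examples are Pinsker filters and spline filters of a given order, truncated at $W$. Another example is the family $\mathcal P$ of projections $H_k=\mathbf 1\{k\le w\}$, $w=0,\dots,W$, for which we write $\widehat\theta_w$. A *selector* is any measurable, possibly randomized, function of the data with values in $\mathcal H$.

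The second order risk of an estimator is
$$R(\widetilde\theta,\nu)=\sup_{\theta\in\mathbf R^d}d^{-1}\mathbf E|Z^T(\widetilde\theta-\theta)|^2-1.$$
Thus $R=x$ when the mean square error matrix is $(1+x)(ZZ^T)^{-1}$. The oracle risk is
$$r(\mathcal H,\nu)=\min_{H\in\mathcal H}IMSE[H,\nu],\qquad IMSE[H,\nu]=\sum_k(1-H_k)^2\nu_k^2+\frac1n\sum_kH_k^2.$$
Finally, put
$$N_n=(nL)^{1/(2\beta+1)},\qquad V_O=(2\beta+1)^{1/(2\beta+1)},\qquad V_P=V_O\Big(\frac{\beta}{\beta+1}\Big)^{2\beta/(2\beta+1)}.$$
The number $V_P$ is the constant of Pinsker (1980).

In this notation, and under their conditions, the three theorems in Golubev and Härdle (2000) say the following. A fixed filter has second order risk $[1+o(1)]IMSE[H,\nu]$. The minimax second order risk over all estimators is $[V_P+o(1)]N_n/n$. Their selector has second order risk $[1+o(1)]r(\mathcal H,\nu)$. We use these statements only for comparison.

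## 2 A selector that beats the oracle

We begin with a heuristic. Let $a=\sqrt n(\nu_1,\dots,\nu_W)^T$. Lemma 2 below gives
$$(ZZ^T)^{1/2}(\widehat\theta_H-\theta)\approx\zeta+n^{-1/2}\,\Gamma(a-Hy),\qquad y=a+\varepsilon,$$
where $\zeta\in\mathbf R^d$, $\varepsilon\in\mathbf R^W$ and the $d\times W$ matrix $\Gamma$ have independent standard normal entries. As $w$ grows, $\widehat\theta_w$ therefore performs a random walk in $\mathbf R^d$, and the statistician sees the whole walk. One can compute a better estimator and stop the walk at the point nearest to it. For $d\le2$ the walk comes very close to the target, while for $d\ge3$ it escapes.

Related ideas have a long history. Anscombe (1954) discusses stopping a random walk at a foregone conclusion. Brown (1971) connects recurrence with admissibility in dimensions one and two. Claeskens and Hjort (2003) select a model with regard to one parameter of interest.

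Our target is a blockwise Stein estimator, as in Efroimovich and Pinsker (1984), Cavalier and Tsybakov (2001) and Dalalyan (2007). Put
$$w_0=0,\qquad w_j=\min\big\{W,\ \lfloor(1+1/\log n)w_{j-1}\rfloor+1\big\},$$
and stop at $w_J=W$. Then $J=O(\log^2n)$. Block $j$ consists of the $n_j=w_j-w_{j-1}$ indices in $(w_{j-1},w_j]$. We write $x_{(j)}$ for the vector $x$ with all entries outside this block set to zero. Define
$$\Pi=I-Z^T(ZZ^T)^{-1}Z,\qquad\Delta=n^{-1}\Psi\Pi\Psi^T-I,\qquad A=\{\|\Delta\|\le1/2\},$$
where $\|\cdot\|$ is the operator norm. On the event $A$ let
$$\widetilde a=n^{-1/2}(I+\Delta)^{-1}\Psi\Pi Y,\qquad\widetilde H_k=\big[1-n_j/|\widetilde a_{(j)}|^2\big]_+\quad\text{for $k$ in block $j$}.$$
Put $\theta^S=\widehat\theta_{\widetilde H}$ on $A$, and $\theta^S=\widehat\theta_0$ otherwise. Our choice of the number of terms is
$$w^*=w_{i^*},\qquad i^*=\arg\min_{0\le i\le J}\ \omega_i\,|Z^T(\widehat\theta_{w_i}-\theta^S)|.\tag{4}$$
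The $\omega_i$ are independent and uniform on $[1,1+1/\log n]$. They serve only to break near ties. The rule does not depend on $\beta$, $L$ or $L_0$.

In what follows $\nu\in\mathcal W$ and $\mathcal H$ may depend on $n$. For statements about an individual $\nu$ we assume that, for some $\delta>0$ and all large $n$,
$$\frac1n+\sum_{k>W}\nu_k^2\le n^{-\delta}\,r(\mathcal H,\nu).\tag{5}$$
Since $\gamma>1/(2\beta+1)$, this holds whenever $r(\mathcal H,\nu)\ge cN_n/n$.

**Theorem 1** *Let $d\ge3$, let $\mathcal H$ be a finite ordered family of any cardinality, and assume (5). Then every selector $\widehat H$, even one that knows $\nu$, satisfies*
$$R(\widehat\theta_{\widehat H},\nu)\ge[c_d-o(1)]\,r(\mathcal H,\nu),\qquad c_d=\max\{c_0,\ 1-C_0/\sqrt d\,\},$$
*where $c_0$ and $C_0$ are positive absolute constants.*

In dimensions one and two there is no such bound. Call $\widetilde\theta$ *equivariant* if replacing $Y$ by $Y+Z^Tt$ adds $t$ to it. Let $\theta^\circ$ be the least squares estimator computed with $m$ known.

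**Theorem 2** *Let $d\le2$, assume (5) for $\mathcal P$, and put $r=r(\mathcal P,\nu)$. Let $\widetilde\theta$ be any equivariant estimator with $\mathbf E|Z^T(\widetilde\theta-\theta^\circ)|^4=O(r^2)$. Let $\widehat w$ be the smallest minimizer of $|Z^T(\widehat\theta_w-\widetilde\theta)|$ over $0\le w\le W$. Then*
$$\mathbf E|Z^T(\widehat\theta_{\widehat w}-\widetilde\theta)|^2=o(r),\qquad R(\widehat\theta_{\widehat w},\nu)=R(\widetilde\theta,\nu)+o(r).$$
*One may take $\widetilde\theta=\theta^S$. With this choice there is a sequence $\nu\in\mathcal W$ satisfying (5) along which $R(\widehat\theta_{\widehat w},\nu)=o(r)$.*

To describe the exact minimax constant we need a limit problem. A *profile* $p$ is a finite list of pairs $(\ell_j,e_j)$ of nonnegative numbers with $\ell_j+e_j>0$. One should think of $\ell_jN_n$ consecutive coefficients $a_k$ whose squares add up to $e_jN_n$. A pair with $\ell_j=0$ is called a *spike* and stands for a single large coefficient. Put
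$$s_j=\sum_{i\le j}\ell_i,\qquad t_j=\sum_{i\le j}(\ell_i+e_i),\qquad h_j=\frac{e_j}{\ell_j+e_j}.$$
For a standard Brownian motion $B$ in $\mathbf R^d$ let
$$M=\sum_jh_j[B(t_j)-B(t_{j-1})],\qquad\mathcal T=[0,\infty)\setminus\bigcup_{j:\,\ell_j=0}(t_{j-1},t_j),$$
and define
$$\Phi_d(p)=\sum_j\ell_jh_j+\frac1d\,\mathbf E\inf_{t\in\mathcal T}|B(t)-M|^2,\qquad V_d=\sup\Big\{\Phi_d(p):\ \sum_js_j^{2\beta}e_j<1\Big\}.\tag{6}$$
The first term of $\Phi_d$ is a Bayes risk. The second is the price of having to report a point of the walk.

The next two theorems are our main result.

**Theorem 3** *For every $d\ge1$, as $n\to\infty$,*
$$\inf_{\widehat w}\sup_{\nu\in\mathcal W}R(\widehat\theta_{\widehat w},\nu)=[V_d+o(1)]\frac{N_n}n,\qquad\text{whereas}\qquad\sup_{\nu\in\mathcal W}r(\mathcal P,\nu)=[V_O+o(1)]\frac{N_n}n.$$
*The infimum is over all selectors with values in $\{0,\dots,W\}$, and it is attained asymptotically by $w^*$. Moreover, $R(\widehat\theta_{w^*},\nu)\le[1+o(1)]r(\mathcal P,\nu)$ whenever (5) holds for $\mathcal P$.*

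**Theorem 4** *We have*
$$V_P=V_1=V_2<V_3\le V_4\le\dots<V_O,\qquad\frac c{\sqrt d}\le V_O-V_d\le\frac C{\sqrt d},$$
*where $c,C>0$ depend only on $\beta$.*

Thus $w^*$ keeps the oracle inequality under (5) and strictly improves its worst case in every dimension. For $d\le2$ a plain series estimator with a data-driven number of terms is second order minimax among all estimators. The ratio $V_P/V_O$ is about $0.63$ for $\beta=1$ and $0.72$ for $\beta=2$. For $d\ge3$ no rule for the number of terms is second order minimax. Applying $w^*$ at a $\nu$ that nearly maximizes $r(\mathcal P,\nu)$ also shows that the order $d^{-1/2}$ in Theorem 1 is sharp.

*Remark 1.* The gain comes from the dependence between the selector and $\Gamma$. Sample splitting is designed to make this dependence negligible, and so it gives the gain up. We do not recommend $\widehat\theta_{w^*}$ over $\theta^S$ in practice. Its role is to show what can be done within the prescribed family.

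*Remark 2.* We do not have a closed form for $V_d$ when $d\ge3$, nor the best value of $c_d$. Theorems 2–4 concern projections. We make no corresponding claim for splines, whose paths are smooth in the smoothing parameter.

## 3 Proofs of Theorems 1–4

We first fix notation and prove six lemmas. Constants $c,C,\delta>0$ may change from line to line. They do not depend on $n$, or on $\nu$ except through the exponent in (5). We write $\|\cdot\|_q=(\mathbf E|\cdot|^q)^{1/q}$, and bounds for this norm hold for every fixed $q$. Gaussian concentration, Dudley's entropy bound and the inequalities of Hoeffding and Bernstein are used in their standard forms; see Vershynin (2018).

The matrix $U=Z^T(ZZ^T)^{-1/2}$ has orthonormal columns, and by (2) its rows satisfy $|u_i|^2\le C_Z/n$. Let $\mu'$ be the vector of values of $m'=\sum_{k>W}\nu_k\psi_k$ at the $X_i$. Put
$$\zeta=U^T\xi,\qquad\eta=U^T\Psi^T,\qquad\tau=\sqrt n\,U^T\mu'.$$
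If $n^{-1/2}\widehat a_H$ is the minimizing $\nu$ in (3), then
$$(ZZ^T)^{1/2}(\widehat\theta_H-\theta)=\zeta+n^{-1/2}D_H,\qquad D_H=\eta(a-\widehat a_H)+\tau.\tag{7}$$

For any equivariant estimator $\widetilde\theta$, define its error $\widetilde D$ by the first equation in (7). Then $|\widetilde D|=\sqrt n|Z^T(\widetilde\theta-\theta^\circ)|$. The error depends only on $(X,\Pi Y,\nu)$ and on any external randomization, so it is independent of $\zeta\sim\mathcal N(0,I_d)$. Hence
$$nR(\widetilde\theta,\nu)=d^{-1}\mathbf E|\widetilde D|^2.\tag{8}$$
The estimators $\theta^S$ and $\widehat\theta_{w^*}$ are equivariant, and so is $\widehat\theta_{\widehat w}$ in Theorem 2.

By the polar decomposition,
$$n^{-1/2}\Psi\Pi\xi=(I+\Delta)^{1/2}\varepsilon,$$
where $\varepsilon\sim\mathcal N(0,I_W)$ is independent of $X$. Put
$$y=a+\varepsilon,\qquad v_H=a-Hy,\qquad\rho_H^2=\mathbf E|v_H|^2=|(I-H)a|^2+\sum_kH_k^2.$$
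Note that $\rho_H^2=n\,IMSE[H,\nu]-n\sum_{k>W}\nu_k^2$. For projections we write $D_w$, $v_w$, $\rho_w$.

The first lemma replaces $\eta$ by a Gaussian matrix. For identically distributed summands such bounds are due to Zhai (2018); see also Bonis (2024). We give a direct proof by Stein's method, in the form used by Götze (1991).

**Lemma 1** *There is a $d\times W$ matrix $\Gamma$ with independent standard normal entries, built from $X$ and an auxiliary random variable, such that $\mathbf E|\eta-\Gamma|\le CWn^{-1/2}\log n$. It is independent of $\varepsilon$.*

*Proof.* Regard matrices as vectors in $\mathbf R^{dW}$. Then $\eta=\sum_iS_i$, where $S_i=u_i(\psi_1(X_i),\dots,\psi_W(X_i))$. The $S_i$ are independent and centered, and their covariances add up to $I$. Also
$$|S_i|\le b:=C\sqrt{W/n},\qquad\mathbf E\langle S_i,x\rangle^2\le C|x|^2/n.$$
By Kantorovich duality it suffices to bound $\mathbf Ef(\eta)-\mathbf Ef(g)$ for smooth $f$ with $|\nabla f|\le1$, where $g$ is an independent standard normal vector.

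Put $s=(1-e^{-2t})^{1/2}$ and $f_t(x)=\mathbf Ef(e^{-t}x+sg)$. Then
$$\frac d{dt}\mathbf Ef_t(\eta)=\mathbf E\big[\operatorname{tr}\nabla^2f_t(\eta)-\langle\eta,\nabla f_t(\eta)\rangle\big].$$
Let $S_i'$ be an independent copy of $S_i$, and let $u$ be uniform on $[0,1]$. Expanding around $x=\eta-S_i$ writes the right-hand side as a sum of $2n$ terms
$$\pm\mathbf E\{\nabla^2f_t(x+z)-\nabla^2f_t(x)\}[v,v],$$
where $(v,z)$ is $(S_i',S_i)$ or $(S_i,uS_i)$. In both cases $(v,z)$ is independent of $x$.

Put $z'=e^{-t}z/s$. Gaussian integration by parts and a shift of $g$ turn such a term into
$$\pm\frac{e^{-2t}}s\,\mathbf E\big[\langle\nabla f(e^{-t}x+sg),v\rangle\,Q\big],\qquad Q=\langle g-z',v\rangle e^{\langle g,z'\rangle-|z'|^2/2}-\langle g,v\rangle.$$
If $s\ge b$, then $|z'|\le1$ and $\mathbf EQ^2\le C\,\mathbf E|v|^2|z'|^2\le Cb^4/s^2$. The gradient is independent of $v$, so the first factor has second moment at most $C/n$. Hence the derivative is at most $C\sqrt n\,b^2e^{-2t}/s^2$ in absolute value.

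The integral of this bound over $\{t:s\ge b\}$ is $C\sqrt n\,b^2\log(1/b)$. At the point where $s=b$ we have $|\mathbf Ef_t(\eta)-\mathbf Ef(\eta)|\le2b\sqrt{dW}$. These two bounds give the claim. Finally, $\varepsilon$ is standard normal given $X$ and the auxiliary variable. □

**Lemma 2** *The probability of $A^c$ is smaller than any power of $n$. There is a random variable $\kappa$, not depending on $a$, with $\|\kappa\|_q=O(n^{-\delta})$, such that on $A$, for all $a\in\mathbf R^W$ and all filters $H$,*
$$|D_H-\tau-\eta v_H|\le\kappa\rho_H,\qquad|\widetilde a-y|\le\kappa.\tag{9}$$
*With probability tending to one, for all $a$ and $H$,*
$$|D_H-\tau-\Gamma v_H|\le n^{-\delta}\rho_H.\tag{10}$$
*Moreover, for every nonrandom vector $v$ and nonrandom filter $H$,*
$$\|\eta v\|_q\le C|v|,\qquad\|\tau\|_q^2\le C\Big(1+n\sum_{k>W}\nu_k^2\Big),\qquad\|D_H\mathbf 1_A\|_q\le C\rho_H+\|\tau\|_q.\tag{11}$$

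*Proof.* On $\mathcal W$ we have $\sum k^2\nu_k^2\le C$. Hence $m$ is bounded, $\sup|m'|\le CW^{-1/2}$ and $\mathbf Em'(X_1)^2\le CW^{-2}$. The vectors $\eta v$ and $\tau$ are sums of independent centered terms, bounded by $C|v|$ and $C$ respectively. Bernstein's inequality gives the first two bounds in (11).

Let $\eta_k$ be the columns of $\eta$, and put $\Lambda=1+\max_k|\eta_k|+\max_k|\varepsilon_k|$. Hoeffding's inequality gives $\|\Lambda\|_q\le C\sqrt{\log n}$. The matrix Bernstein inequality (Tropp, 2012) gives
$$\mathbf P\{\|n^{-1}\Psi\Psi^T-I\|>x\}\le2W\exp\Big\{-\frac{cnx^2}{W(1+x)}\Big\}.$$
Since $\Delta=n^{-1}\Psi\Psi^T-I-n^{-1}\eta^T\eta$, every moment norm of $\|\Delta\|$ is $O(\sqrt{W\log n/n})$. This proves the claim about $A$.

Put $\varepsilon'=n^{-1/2}\Psi\Pi(\xi+\mu')$. Then
$$|\varepsilon'-\varepsilon|\le\|\Delta\||\varepsilon|+|n^{-1/2}\Psi\mu'|+n^{-1}|\eta^T\tau|.$$
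Each coordinate of $n^{-1/2}\Psi\mu'$ is centered, by orthogonality, and has moment norms $O(1/W)$ by Bernstein's inequality. As $\gamma<1/2$, we obtain $\|\varepsilon'-\varepsilon\|_q=O(n^{-\delta})$.

The normal equations for (3) are $(I+H\Delta)\widehat a_H=H[(I+\Delta)a+\varepsilon']$. On $A$ they give
$$a-\widehat a_H=z-H\Delta(I+H\Delta)^{-1}z,\qquad z=v_H-H(\varepsilon'-\varepsilon).$$
We have $|v_H|\le\Lambda\rho_H$, $|z|\le(\Lambda+|\varepsilon'-\varepsilon|)\rho_H$ and $|\eta H(\varepsilon'-\varepsilon)|\le\Lambda\rho_H|\varepsilon'-\varepsilon|$. Therefore
$$|D_H-\tau-\eta v_H|\le\big\{\Lambda|\varepsilon'-\varepsilon|+2\sqrt W\Lambda\|\Delta\|(\Lambda+|\varepsilon'-\varepsilon|)\big\}\rho_H.$$
Also $|\widetilde a-y|=|(I+\Delta)^{-1}\varepsilon'-\varepsilon|\le2|\varepsilon'-\varepsilon|+2\|\Delta\||\varepsilon|$. This proves (9). The last bound in (11) follows, because $v_H$ is independent of $\eta$. Finally, $|(\eta-\Gamma)v_H|\le|\eta-\Gamma|\Lambda\rho_H$, so Lemma 1 gives (10). □

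The next lemma is the usual flat prior argument. Let $\mathcal F=\sigma(X,\Pi Y)$.

**Lemma 3** *Let $\mathcal H$ be finite, and let $\nu$ have a prior distribution concentrated on a set $\mathcal W'$. Then every selector satisfies*
$$nd\sup_{\nu\in\mathcal W'}R(\widehat\theta_{\widehat H},\nu)\ge\mathbf E\min_{H\in\mathcal H}\mathbf E\big[|D_H|^2\mid\mathcal F\big].$$

*Proof.* Give $\vartheta=(ZZ^T)^{1/2}\theta$ an independent $\mathcal N(0,b^2I)$ prior. The data are equivalent to $(X,\Pi Y,U^TY)$, and $U^TY-\vartheta$ is a function of $(X,\nu,\xi)$. As $b\to\infty$ with $n$ fixed, the total variation distance between the laws of $(X,\nu,\xi,U^TY)$ and $(X,\nu,\xi,\vartheta)$ tends to zero. Under the second law the last component is only an external randomization.

By (7), the loss of each $\widehat\theta_H$ is a function of $(X,\nu,\xi)$. Thus for every $K$ the maximal mean square loss is at least
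$$\mathbf E\min_H\mathbf E\big[\min\{K,|\zeta+n^{-1/2}D_H|^2\}\mid\mathcal F\big].$$
Let $K\to\infty$ and use the independence of $\zeta$ from $(X,\Pi Y,\nu)$. □

Call a finite sequence of vectors a *chain* if each coordinate is monotone along it. Subsets of chains are chains. If $\mathcal H$ is ordered, then $\{v_H:H\in\mathcal H\}$ is a chain for every $y$. The following lemma is a transience property of all chains.

**Lemma 4** *Let $\mathcal C$ be a nonrandom chain, and let $\Gamma$ be a standard Gaussian matrix with $d\ge3$ rows. Then, with $c_d$ of the form stated in Theorem 1,*
$$\mathbf E\min_{v\in\mathcal C}|\Gamma v|^2\ge d\,c_d\min_{v\in\mathcal C}|v|^2.\tag{12}$$
*If $|v|\le n$ on $\mathcal C$, then with probability at least $1-C/\sqrt{\log n}$,*
$$|v|\le1+|\Gamma v|\log^3n\quad\text{for all }v\in\mathcal C.\tag{13}$$

*Proof.* If $v,v',v''$ occur in this order, then $\langle v''-v',v'-v\rangle\ge0$, and so
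$$|v''-v|^2\ge|v''-v'|^2+|v'-v|^2.$$
Start a new piece whenever the distance from the start of the current piece exceeds $\alpha$. This cuts a chain of diameter $b$ into at most $1+b^2/\alpha^2$ pieces of diameter at most $\alpha$. By Dudley's bound, a chain of diameter $b$ has Gaussian width at most an absolute constant times $b$. The same holds for any 1-Lipschitz image of it.

Suppose first that $1\le|v|\le2$ on $\mathcal C$. For small $x$ use pieces of diameter $\alpha=x^{5/4}$. At the first point of a piece, $\mathbf P\{|\Gamma v|\le2x\}\le Cx^d$. By the width bound and Gaussian concentration, $\Gamma v$ moves by more than $x$ within a piece with probability at most $Ce^{-c/\sqrt x}$. Hence
$$\mathbf P\{\min_{\mathcal C}|\Gamma v|\le x\}\le Cx^{-5/2}\big(x^d+e^{-c/\sqrt x}\big)\le C\sqrt x.\tag{14}$$
Applying this to the $O(\log n)$ shells $2^j\le|v|<2^{j+1}$ proves (13).

For (12) normalize so that $\min|v|=1$. Summing (14) over all shells gives $\mathbf P\{\min|\Gamma v|\le x\}\le C\sqrt x$. Thus for $d=3$ there is an absolute $x_0\in(0,1)$ with $\mathbf P\{\min|\Gamma v|>x_0\}\ge1/2$. For general $d$, form $\lfloor d/3\rfloor\ge d/5$ disjoint triples of rows. The minimum of a sum is at least the sum of the minima, so (12) holds with the constant $c_0=x_0^2/10$.

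It remains to obtain the constant $1-C_0/\sqrt d$. In this step all constants are absolute. Put $b^2=20/x_0^2$. The same triples and Chebyshev's inequality show that, with probability at least $1-C/d$, we have $|\Gamma v|^2\ge d$ for all $v\in\mathcal C$ with $|v|\ge b$.

The set $\mathcal S=\{v/|v|:v\in\mathcal C,\ |v|<b\}$ is a 1-Lipschitz image of a chain of diameter at most $2b$. Gordon (1988) proved that for a subset $\mathcal S$ of the unit sphere, $\mathbf E\min_{\mathcal S}|\Gamma v|$ is at least the mean of a $\chi_d$ variable minus the Gaussian width of $\mathcal S$. Here this is at least $\sqrt d-C$. Since the minimum is bounded by a $\chi_d$ variable, truncating it at $\sqrt d$ lowers its mean by at most one.

Together the two ranges give $\mathbf E\min_{\mathcal C}|\Gamma v|\ge\sqrt d-C$. Jensen's inequality completes the proof. □

We turn to $\theta^S$ and $w^*$. Put
$$T_j^2=n_j+|a_{(j)}|^2,\qquad h_j=|a_{(j)}|^2/T_j^2,$$
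and let $h$ be the filter equal to $h_j$ on block $j$. With independent $g_j\sim\mathcal N(0,I_d)$ define
$$G_i=\sum_{j=1}^J(h_j-\mathbf 1\{j\le i\})T_jg_j,\qquad\sigma_i^2=d^{-1}\mathbf E|G_i|^2.$$
A blockwise calculation gives
$$\rho_h^2=\sum_jn_jh_j,\qquad\rho_{w_i}^2=\rho_h^2+\sigma_i^2.\tag{15}$$
Rounding the best $w$ up to the grid gives
$$\min_i\rho_{w_i}^2\le(1+1/\log n)\,n\,r(\mathcal P,\nu)+1.\tag{16}$$
In the next two lemmas $N$ is any sequence such that
$$n\,r(\mathcal P,\nu)\le CN,\qquad1+n\sum_{k>W}\nu_k^2\le n^{-\delta}N.\tag{17}$$

**Lemma 5** *Under (17), the error $D^S$ of $\theta^S$ satisfies $\|D^S-\eta v_h\|_q=O(n^{-\delta}\sqrt N)$. Consequently $\|D^S\|_q=O(\sqrt N)$ and $nR(\theta^S,\nu)=\rho_h^2+o(N)$.*

*Proof.* Outside $A$ we have $|D^S|=|D_0|\le Cn$, so this event is negligible. For $x\ge0$ and $T\ge\sqrt{n_j}$,
$$T\,\big|[1-n_j/x^2]_+-(1-n_j/T^2)\big|\le2|x-T|.$$
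Let $\widetilde h_j$ be the value of $\widetilde H$ on block $j$. On $A$ we obtain from (9) that
$$\chi_j:=T_j|\widetilde h_j-h_j|\le2\big||y_{(j)}|-T_j\big|+2\kappa.$$
The right-hand side has bounded moments by Gaussian concentration, since $\mathbf E|y_{(j)}|^2=T_j^2$. Furthermore,
$$\rho_{\widetilde H}\le\rho_h+\sum_j\chi_j,\qquad|\eta(v_{\widetilde H}-v_h)|\le\sum_j\chi_j\,|\eta y_{(j)}|/T_j.$$
By (11), both sums have moment norms $O(J)$ on $A$. Now use (9) with $H=\widetilde H$, together with $\rho_h^2=O(N)$, $J=O(\log^2n)$ and (17). The last assertion follows from (8) and $\mathbf E|\eta v_h|^2=d\rho_h^2$. □

**Lemma 6** *Under (17),*
$$nR(\widehat\theta_{w^*},\nu)\le\rho_h^2+d^{-1}\mathbf E\min_i|G_i|^2+o(N).$$

*Proof.* We first separate the error of the target from the walk. Write $v=v_h$, and let $v_j^\perp$ be the component of $v_{(j)}$ orthogonal to $y_{(j)}$. Given $\varepsilon$, we can write
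$$\Gamma y_{(j)}=|y_{(j)}|g_j,\qquad\Gamma v_j^\perp=|v_j^\perp|g_j',$$
where all the $g_j,g_j'$ are independent standard normal vectors. Use these $g_j$ in the definition of $G_i$.

The variable $\langle v_{(j)},y_{(j)}\rangle$ has mean zero and variance $(1-2h_j)^2|a_{(j)}|^2+2h_j^2n_j\le3T_j^2$. Also $\mathbf E|v_{(j)}|^2\le T_j^2$. Hence
$$\frac{|\langle v_{(j)},y_{(j)}\rangle|}{|y_{(j)}|}\le\frac{|\langle v_{(j)},y_{(j)}\rangle|}{T_j}+\frac{|v_{(j)}|}{T_j}\big||y_{(j)}|-T_j\big|$$
has bounded mean. Put $G'=\sum_j|v_j^\perp|g_j'$. Then
$$\Gamma v_h=G'+O_P(J),\qquad\max_i|\Gamma(v_{w_i}-v_h)-G_i|=O_P(J).$$
Let $\widehat G_i=D_{w_i}-D^S$. By Lemmas 1, 2 and 5 and by (15),
$$D^S=G'+o_P(\sqrt N),\qquad\max_i\frac{|\widehat G_i-G_i|}{\sigma_i+\sqrt N}=O_P(n^{-\delta}).\tag{18}$$

Fix this $\delta$. The index $i^*$ minimizes $\omega_i|\widehat G_i|$. Let $i'$ minimize $\omega_i|G_i|$. We claim that
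$$\widehat G_{i^*}-G_{i'}=o_P(\sqrt N).\tag{19}$$
If $\sigma_i\le n^{-\delta/3}\sqrt N$ for some $i$, then both vectors are $o_P(\sqrt N)$.

Suppose there is no such $i$. With probability tending to one, $|G_i|\ge n^{-\delta/3}\sigma_i$ for all $i$. Thus
$$\alpha:=\max_i|\widehat G_i-G_i|/|G_i|=O_P(n^{-\delta/3}).$$
If $i^*\ne i'$, the ratio of two of the numbers $\omega_i|G_i|$ is within $C\alpha$ of one. Given everything except the weights, this has probability at most $CJ^2\alpha\log n=o_P(1)$. Since $|G_{i'}|\le2\min_i|G_i|=O_P(\sqrt N)$, (19) follows.

We now have $D_{w^*}=G'+G_{i'}+o_P(\sqrt N)$. Both $D_{w^*}$ and $G'+G_{i'}$ have fourth moments $O(N^2)$. For $D_{w^*}$ this follows from Lemma 5, (11), (16) and the bound $|D_{w^*}-D^S|\le2|D_{w_i}-D^S|\mathbf 1_A$, which holds for every $i$. Their second moments therefore differ by $o(N)$.

Given $\varepsilon$, the $g_j$ and the weights, $G'$ is centered. Hence
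$$\mathbf E|G'+G_{i'}|^2\le d\rho_h^2+(1+1/\log n)^2\,\mathbf E\min_i|G_i|^2.$$
Apply (8). □

*Proof of Theorem 1.* Put $N=n\,r(\mathcal H,\nu)$. By (5) and (11), $N\ge n^\delta$, $\min_H\rho_H^2\sim N$ and $\tau=o_P(\sqrt N)$.

We first show that
$$\max_{H\in\mathcal H}\big||v_H|-\rho_H\big|=O_P(\sqrt{\log n}).\tag{20}$$
For each $H$, the function $|v_H|$ is 1-Lipschitz in $\varepsilon$, and its mean is within one of $\rho_H$. In an ordered family, $\sum_k|H_k-H_k'|=|\operatorname{tr}H-\operatorname{tr}H'|$. So at most $nW+1$ members form a $1/n$-net in this distance. Passing to the net changes $v_H$ and $\rho_H$ by $o_P(1)$, and a union bound gives (20).

Condition on $\varepsilon$ and apply Lemma 4 to the chain $\{v_H\}$. By (10), (13) and (20),
$$\min_H|D_H|\ge[1-o_P(1)]\min_H|\Gamma v_H|-o_P(\sqrt N).$$
The ratio $\min_H|\Gamma v_H|^2/\min_H|v_H|^2$ has mean at least $dc_d$ by (12). It is bounded by a $\chi^2_d$ variable, so it is uniformly integrable. By (20) its denominator is $N[1+o_P(1)]$. Therefore
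$$\mathbf E\min_H|D_H|^2\ge[c_d-o(1)]dN.$$
Apply Lemma 3 with the prior concentrated at $\nu$. □

*Proof of Theorem 2.* Put $N=nr$, and let $w^\circ$ attain the oracle risk. Then $N\to\infty$, $N\le Cn^{1/3}=o(W)$, $w^\circ\le N$ and $\sum_{k>w^\circ}a_k^2\le N$.

On $A$ we have $|D_{\widehat w}-\widetilde D|\le|D_{w^\circ}-\widetilde D|$. Outside $A$ the same bound holds with $D_0$ in place of $D_{w^\circ}$. Thus $\|D_{\widehat w}-\widetilde D\|_4=O(\sqrt N)$. In view of (8), both displayed assertions will follow from
$$\min_w|D_w-\widetilde D|=o_P(\sqrt N).\tag{21}$$

Fix $\alpha>0$, a radius $b$ and an integer $K\ge d/\alpha^3$. For $d\le2$, the Brownian path after any fixed time is almost surely dense in $\mathbf R^d$. Hence there are $0=x_0<x_1<\dots<x_K$ such that, for each $j$, the path on $[x_{j-1},x_j]$ passes within $\alpha$ of every point of the ball of radius $b$ with probability greater than $1-\alpha$.

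Consider the $K$ index ranges $w^\circ+x_{j-1}N<k\le w^\circ+x_jN$. They lie below $W$ for large $n$. On one of them $\sum a_k^2\le N/K$. Let $w'$ be the index just before this range, and let $\Gamma_k$ be the columns of $\Gamma$. By (10), uniformly over $w$ in the range,
$$D_w=\Xi-\sum_{w^\circ<k\le w}\Gamma_k\varepsilon_k-\sum_{w'<k\le w}\Gamma_ka_k+o_P(\sqrt N),\qquad\Xi=\Gamma v_{w^\circ}-\sum_{w^\circ<k\le w'}\Gamma_ka_k.$$

We have $\mathbf E|\Xi|^2\le4dN$, so $\mathbf P\{|\Xi-\widetilde D|>b\sqrt N\}\le C/b^2$. By Kolmogorov's inequality, the sum over $w'<k\le w$ stays below $\alpha\sqrt N$ in norm with probability at least $1-\alpha$. The vectors $\Gamma_k\varepsilon_k$ are i.i.d. and centered, with covariance $I_d$. By Donsker's theorem, with probability at least $1-\alpha-o(1)$, their partial sums on this range pass within $2\alpha\sqrt N$ of every point of the ball of radius $b\sqrt N$.

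This last event concerns all points at once, so it applies to the random point $\Xi-\widetilde D$. Therefore
$$\limsup_n\mathbf P\{\min_w|D_w-\widetilde D|>4\alpha\sqrt N\}\le2\alpha+C/b^2,$$
which proves (21).

By Lemma 5, $\theta^S$ satisfies the moment condition. For the last assertion let $k_0=\lfloor N_n/2\rfloor$ and $\nu_{k_0}^2=k_0/n$, with all other coefficients zero. Then $\nu\in\mathcal W$ for large $n$, $nr=k_0$, and (5) holds. By (15), $\rho_h^2\le1+k_0/\log n$. Lemma 5 now gives $R(\theta^S,\nu)=o(r)$. □

Multiplying all entries of a profile by $x$ multiplies $\Phi_d$ by $x$ and $\sum s_j^{2\beta}e_j$ by $x^{2\beta+1}$. Hence, along any sequence of profiles,
$$\sum_js_j^{2\beta}e_j\le1+o(1)\quad\Longrightarrow\quad\Phi_d(p)\le[1+o(1)]V_d.\tag{22}$$

*Proof of Theorem 3.* **The oracle.** Draw $s$ from the density
$$2\beta s^{2\beta-1}/V_O^{2\beta},\qquad0\le s\le V_O,\tag{23}$$
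and take $w=\lceil sN_n+\sqrt{N_n}\rceil$. Then $\mathbf P\{w<k\}$ is at most $(k/(V_ON_n))^{2\beta}$, and it vanishes for $k\le\sqrt{N_n}$. Averaging the IMSE gives, uniformly on $\mathcal W$,
$$\frac{n\,r(\mathcal P,\nu)}{N_n}\le\frac{2\beta V_O}{2\beta+1}+V_O^{-2\beta}+o(1)=V_O+o(1).$$
Conversely, for $x<V_O$ take $\nu_k^2=n^{-1}\mathbf 1\{k\le xN_n\}$. Then $\nu\in\mathcal W$ for large $n$, and $n\,r(\mathcal P,\nu)=\lfloor xN_n\rfloor$.

**Upper bounds.** The oracle inequality for $w^*$ follows from Lemma 6 with $N=n\,r(\mathcal P,\nu)$, together with (15) and (16).

For the minimax bound take any sequence $\nu\in\mathcal W$. Then (17) holds with $N=N_n$. Consider the profile $\ell_j=n_j/N_n$, $e_j=|a_{(j)}|^2/N_n$. By Lemma 6 it suffices to show that the upper limit of
$$\sum_j\ell_jh_j+d^{-1}\mathbf E\min_{0\le i\le J}|B(t_i)-M|^2\tag{24}$$
is at most $V_d$. This quantity is bounded, by (15) and (16).

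Fix $\alpha\in(0,1)$. Since $w_j\le(1+1/\log n)k$ for $k$ in block $j$, we have
$$\sum_{j:\,s_j>\alpha}s_j^{2\beta}e_j\le1+o(1).$$
We modify the profile in two steps, both stated in terms of the original $s_j$.

1. If $s_j>1/\alpha$, set $e_j=0$. The removed $e_j$ add up to at most $2\alpha$ for large $n$.
2. Among the other pairs, set $\ell_j=0$ if $s_j\le\alpha$ or $e_j>\alpha^{-2\beta-1}\ell_j$. The removed $\ell_j$ add up to at most $3\alpha$.

Pairs $(0,0)$ are deleted. The new profile $p$ satisfies the premise of (22).

To compare the two profiles, split each Brownian increment into independent parts with variances $\ell_j$ and $e_j$, and discard the removed parts. By Doob's inequality, the largest change of the $B(t_i)$ has second moment at most $C\alpha$. The change of $M$ has variance per coordinate $\sum h_je_j$ from step 1 and $\sum h_j\ell_j$ from step 2, each sum being over the affected pairs. The sum $\sum\ell_jh_j$ changes by at most $5\alpha$. Hence (24) changes by at most $C\sqrt\alpha$.

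It remains to compare the grid with $\mathcal T$ for the new profile. Let $t'$ be the end of the part that comes from pairs with $s_j\le1/\alpha$, and fix $K>0$. Since $W/N_n\to\infty$, the grid extends beyond $t'+K$. Those intervals $[t_{j-1},t_j]$ that meet $[0,t'+K]$ and are not spikes have total length $O(1)$ and maximal length $o(1)$. Indeed, each has length at most $(1+\alpha^{-2\beta-1})\ell_j$, and $n_j\le1+w_j/\log n$.

Summing fourth moments shows that the largest oscillation of $B$ on these intervals tends to zero in mean square. Thus the minimum over the grid may be bounded by the infimum over $\mathcal T\cap[0,t'+K]$, at a cost $o(1)$.

The vector $B(t')-M$ is independent of the later increments of $B$. Its variance per coordinate is at most $1/\alpha$, because $(1-h_j)^2(\ell_j+e_j)\le\ell_j$. By Brownian scaling, passing from $\mathcal T\cap[0,t'+K]$ to $\mathcal T$ costs at most $\alpha^{-1}\varphi(\alpha K)$, where
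$$\varphi(x)=\mathbf E\Big[\inf_{1\le t\le1+x}|B(t)|^2-\inf_{t\ge1}|B(t)|^2\Big]\downarrow0\qquad(x\to\infty).$$
By (22), the upper limit of (24) is at most $V_d+C\sqrt\alpha+\alpha^{-1}\varphi(\alpha K)$. Let $K\to\infty$ and then $\alpha\to0$.

**Lower bound.** Fix a profile with $\sum s_j^{2\beta}e_j<1$. Assign consecutive groups of indices to its pairs as follows. A pair with $\ell_j>0$ receives $\lfloor\ell_jN_n\rfloor$ indices, with independent $a_k\sim\mathcal N(0,e_j/\ell_j)$. A spike receives one index, with $a_k=\sqrt{e_jN_n}$. All remaining coefficients are zero, so $\tau=0$. By the chi-square tail bound, $\mathbf P\{\nu\notin\mathcal W\}\le e^{-cN_n}$ for large $n$.

Apply Lemma 3 to this prior conditioned on $\mathcal W$, and let $\widehat w$ be the $\mathcal F$-measurable minimizer appearing there. By (9), $\max_w|D_w|\mathbf 1_A$ has polynomially bounded moments. So the lower bound in Lemma 3 is at least $\mathbf E|D_{\widehat w}|^2\mathbf 1_A-o(1)$, where the expectation is now under the unconditioned prior.

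Let $\bar a=\mathbf E[a\mid\mathcal F]$ and $\bar D=\eta(a-\bar a)$. The difference $D_w-\bar D$ is $\mathcal F$-measurable, and $\mathbf E[\bar D\mid\mathcal F]=0$. Hence
$$\mathbf E|D_{\widehat w}|^2\mathbf 1_A\ge\mathbf E|\bar D|^2\mathbf 1_A+\mathbf E\min_w|D_w-\bar D|^2\mathbf 1_A.\tag{25}$$

Let $a^0=\mathbf Ea$. Let $H^0$ be the filter equal to $h_j$ on the groups with $\ell_j>0$ and to zero elsewhere. The Gaussian posterior mean satisfies
$$(I+H^0\Delta)(\bar a-a^0)=H^0[(I+\Delta)(a-a^0)+\varepsilon'].$$
These are the normal equations in the proof of Lemma 2, with $a-a^0$ in place of $a$. Therefore
$$\bar D=\Gamma\bar v+o_P(\sqrt{N_n}),\qquad\bar v=a-a^0-H^0(y-a^0).$$
By the law of large numbers, $|\bar v|^2/N_n\to\sum\ell_jh_j$ in probability. Fatou's lemma shows that the first term on the right of (25) is at least $[d\sum\ell_jh_j-o(1)]N_n$. For $d\le2$ this is enough, since the infimum in (6) vanishes by recurrence.

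Let $d\ge3$. The vectors $v_w-\bar v$ form a chain. Beyond the $O(N_n)$ assigned indices, their coordinates with $k\le w$ equal $-\varepsilon_k$. Hence $\rho_w^2\le2|v_w-\bar v|^2+O_P(N_n)$ uniformly in $w$. By (10) and (13),
$$\min_w|D_w-\bar D|\ge[1-o_P(1)]\min_w|\Gamma(v_w-\bar v)|-o_P(\sqrt{N_n}).$$
Up to a vector of size $O_P(1)$ that comes from the noise at the spikes,
$$\Gamma(v_w-\bar v)=\sum_jh_j\sum_{k\text{ in group }j}\Gamma_ky_k-\sum_{k\le w}\Gamma_ky_k.$$

Given $y$, the vectors $\Gamma_ky_k/\sqrt{N_n}$ are distributed as the increments of $B$ over successive intervals of lengths $y_k^2/N_n$. The time at which group $j$ ends converges in probability to $t_j$. No partial sum falls inside the interval of a spike.

For a continuous path, $\inf_{\mathcal T}|B(t)-M|$ is a continuous function of the finitely many $t_j$. Fatou's lemma therefore bounds the second term on the right of (25) from below by $[\mathbf E\inf_{\mathcal T}|B(t)-M|^2-o(1)]N_n$.

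Thus the minimax risk over selectors is at least $[\Phi_d(p)-o(1)]N_n/n$. Take the supremum over $p$. □

*Proof of Theorem 4.* **Dimensions one and two.** By recurrence, $\Phi_d(p)=\sum\ell_jh_j$, and the rest is Pinsker's calculation. Put
$$b^{2\beta+1}=(\beta+1)(2\beta+1)/\beta,\qquad h^*(s)=[1-(s/b)^\beta]_+.$$
Since $\ell_jh_j=\min_x\{x^2\ell_j+(1-x)^2e_j\}$, the choice $x=h^*(s_j)$ gives, for every admissible profile,
$$\sum_j\ell_jh_j\le\int_0^bh^*(s)^2\,ds+b^{-2\beta}=\frac{b\beta}{\beta+1}=V_P.$$
Conversely, take $K$ pairs with $\ell_j=b/K$ and $h_j=h^*(s_j)$. As $K\to\infty$, we have $\sum s_j^{2\beta}e_j\to1$ and $\sum\ell_jh_j\to V_P$. By (22), $V_1=V_2=V_P$.

**Monotonicity.** For $x\in\mathbf R^{d+1}$, the number $|x|^2/(d+1)$ is the average of $|x'|^2/d$ over the $d+1$ vectors $x'$ obtained by omitting one coordinate. The infimum of an average is at least the average of the infima. Hence $\Phi_{d+1}\ge\Phi_d$.

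**Lower bounds for $d\ge3$.** For any finite set of times, $B(t)-M$ has the form $\Gamma v_t$, where the $v_t$ form a chain and
$$|v_t|^2\ge\sum_j(\ell_j+e_j)\min(h_j,1-h_j)^2.$$
Applying (12) and refining the set of times gives
$$\Phi_d(p)\ge\sum_j\ell_jh_j+c_d\sum_j(\ell_j+e_j)\min(h_j,1-h_j)^2.$$
The profiles used above yield
$$V_d\ge V_P+c_d\int_0^b\min(h^*,1-h^*)^2\,ds>V_P.$$
The profiles with $K$ pairs $\ell_j=e_j=V_O/K$ yield $V_d\ge V_O(1+c_d)/2\ge V_O-C/\sqrt d$.

**Upper bound.** Take an admissible profile. Spread the mass $e_j$ uniformly on $(s_{j-1},s_j]$, or place it at $s_j$ for a spike. Let $F(s)$ be the mass of $[0,s]$, and let $f$ be the density of the continuous part. Then $\int s^{2\beta}dF\le1$ and $s+F(s)\in\mathcal T$.

Put $G(s)=B(s+F(s))-M$. As in (15),
$$\sum_j\ell_jh_j+d^{-1}\mathbf E|G(s)|^2=s+F(\infty)-F(s).$$
The average of the right-hand side under (23) is at most $2\beta V_O/(2\beta+1)+V_O^{-2\beta}=V_O$. Draw $s,s'$ independently from (23), and bound the infimum in (6) by the smaller of the two values. This gives
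$$\Phi_d(p)\le V_O-\frac1{2d}\,\mathbf E\big||G(s')|^2-|G(s)|^2\big|.\tag{26}$$

With a positive probability that depends only on $\beta$, we have $s\ge V_O/2$ and $s'\ge s+V_O/4$. For such $s,s'$, each coordinate of $G(s')-G(s)$ has variance at least $V_O/4$. Each coordinate of $G(s')+G(s)$ has variance at least
$$4\int_{V_O/4}^{V_O/2}\frac{du}{1+f(u)}\ge\frac{4(V_O/4)^2}{V_O/4+(4/V_O)^{2\beta}}.$$

The product of two centered jointly Gaussian variables has variance at least the product of their variances. Hence $|G(s')|^2-|G(s)|^2$, which is a sum of $d$ independent such products, has second moment at least $cd$. For Gaussian quadratic forms the $L^1$ and $L^2$ norms are equivalent up to an absolute constant. So the expectation in (26) is at least $c\sqrt d$, and $V_d\le V_O-c/\sqrt d$. □
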